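\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tp}{\tilde\psi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Posterior Sampling-Based Bayesian Optimization in High Dimensions:\\ A Superpolynomial Separation between PIMS and Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
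Thompson sampling (TS) evaluates the maximizer of a posterior sample path. Probability of improvement from the maximum of a sample path (PIMS) uses only its maximum value. The two methods have Bayesian regret bounds of the same order, but experiments suggest that TS over-explores when the dimension is high or the length scale is short. We prove a separation between them for the Gaussian kernel with a small length scale $\ell$ on the unit sphere of $\RR^d$. For fixed $\ell$, PIMS reaches a constant fraction of the optimal value in $O(d\log^2(1/\ell))$ noisy evaluations. TS needs at least $(\ell^2d)^{1/(16\ell^2)}$ evaluations to reach the same value. The result holds up to $\ell^{-2}\asymp\log d$, where the gap is superpolynomial. For $\ell^{-2}\asymp d$ and one good initial observation, PIMS needs $O(d\log^2d)$ evaluations and TS needs $\exp(d^{1-o(1)})$. The bound for TS holds because no algorithm can appreciably reduce the posterior variance at the global maximizer within these budgets. The bound for PIMS comes from tracking its posterior mean, which stays close to a single moving kernel bump of growing height.
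\end{abstract}

\section{Introduction}

\emph{Bayesian optimization} (BO) maximizes an expensive function by fitting a Gaussian process (GP) and choosing each input through an \emph{acquisition function} (AF). Regret analysis should help us choose among AFs. However, the standard analysis gives essentially the same guarantee to GP-UCB \citep{srinivas}, to Thompson sampling (TS) \citep{russo14}, and to several other rules.

\citet{takeno24} give a clear instance of this. They prove the same Bayesian cumulative regret rate for TS and for \emph{probability of improvement from the maximum of a sample path} (PIMS). Their reason for preferring PIMS is empirical. With a short length scale, TS keeps evaluating inputs of nearly maximal posterior variance, and PIMS makes much faster progress. They attribute this to \emph{over-exploration}, a weakness of TS that is also reported in high dimensions \citep{shahriari}.

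Neither half of this explanation follows from a regret bound. The existing bounds are informative only when the maximum information gain $\gamma_T$ is much smaller than the budget $T$, and over-exploration occurs while $\gamma_T$ is still proportional to $T$. Nor is it evident that PIMS should do well in that regime. In dimension $d$ it acts as GP-UCB with a coefficient of order at least $\sqrt d$, and it too evaluates inputs of nearly maximal posterior variance.

This paper proves both halves for the Gaussian kernel on a sphere, without modifying either algorithm. Put $\lambda=\ell^{-2}$. The optimal value is of order $\sqrt{d\log\lambda}$. Our contributions are the following.
\begin{enumerate}
\item We show that no algorithm reduces the posterior variance at the maximizer by more than $e^{-\lambda/10}$ within $\min\{(d/\lambda)^{\lambda/16},e^{cd/\log\lambda}\}$ evaluations. Within this budget, the best of $T$ inputs chosen by TS has expected value at most $\sqrt{2\log T}+e^{-\lambda/25}\sqrt d+1$ (Theorem~\ref{thm:TS}). The first term is the usual bound for $T$ inputs chosen at random.
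\item We show that $O(d\log^2\lambda)$ evaluations suffice for PIMS to evaluate an input of value $\Omega(\sqrt d/(\sqrt{\log\lambda}\log\log\lambda))$. Its recommendation then has value $\Omega(\sqrt{d/\log\log\lambda})$ (Theorem~\ref{thm:PIMS}). Any algorithm needs $\Omega(d/\log\log\lambda)$ evaluations for such a recommendation.
\end{enumerate}
Table~\ref{tab} lists the resulting separations.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c}
 & PIMS (sufficient) & TS (necessary)\\ \hline
small fixed $\ell$, no initial data & $O(d\log^2(1/\ell))$ & $(\ell^2d)^{1/(16\ell^2)}$\\
$\ell^{-2}=(\log d)/400$, no initial data & $O(d(\log\log d)^2)$ & $d^{\Omega(\log d)}$\\
$\ell^{-2}=d/C_0$, one good initial observation & $O(d\log^2 d)$ & $\exp(d^{1-o(1)})$
\end{tabular}
\caption{Number of evaluations until the best evaluated input has expected value at least $H$, defined in \eqref{eq:H}. For fixed $\ell$, the level $H$ is a constant fraction of the optimal value.}
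\label{tab}
\end{table}

\section{Background}

\subsection{Problem Statement}

Dividing the inputs by $\ell$, we take
\[
\cX=\{x\in\RR^d:|x|=R\},\qquad R^2=\lambda=\ell^{-2},\qquad k(x,y)=e^{-|x-y|^2/2}.
\]
The objective is $f\sim\mathcal{GP}(0,k)$, with maximizer $x^*$ over $\cX$. Iteration $t$ returns $y_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and $0<\sigma\le1$. The data after this iteration are $\cD_t$. The posterior mean and variance are $\mu_t$ and $\sigma_t^2$, and we call $v_t=1-\sigma_t^2$ the \emph{explained variance}. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The absolute constant $C_0$ is sufficiently large.

\begin{assumption}\label{as}
We have $C_0\le\lambda\le d/C_0$. The initial dataset $\cD_0$ is either empty, in which case we put $y_0=0$, or one pair $(x_0,y_0)$ with $x_0\in\cX$ and $0\le y_0\le d^{0.499}$.
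\end{assumption}

Probabilities and expectations are conditional on $\cD_0$ unless they refer to the prior. Let $G=\EE f(x^*)$, and let $G_0$ be the same quantity under the prior. The Sudakov and Dudley bounds give $G_0\asymp\sqrt{d\log\lambda}$. One observation changes this by at most $y_0+1$. Hence
\begin{equation}\label{eq:G}
d\le c\,d\log\lambda\le G^2\le C\,d\log\lambda .
\end{equation}

Let $\cH$ be the reproducing kernel Hilbert space of $k$ on $\RR^d$, and put $\phi(x)=k(\cdot,x)$. Then $\|\phi(x)\|=1$ and $\|\phi(x)-\phi(y)\|\le|x-y|$. The posterior update can be written as
\begin{equation}\label{eq:update}
\psi_t=\frac{\phi(x_t)-p_t}{\omega_t},\qquad P_t=P_{t-1}+\psi_t\psi_t^*,\qquad \mu_t=\mu_{t-1}+Z_t\psi_t,
\end{equation}
where $p_t=P_{t-1}\phi(x_t)$, $\omega_t^2=\sigma_{t-1}^2(x_t)+\sigma^2$, and $Z_t=(y_t-\mu_{t-1}(x_t))/\omega_t$. Without initial data, $\psi_0=\mu_0=0$. Otherwise $\psi_0=\phi(x_0)/\sqrt{1+\sigma^2}$ and $\mu_0=y_0\phi(x_0)/(1+\sigma^2)$. In both cases $P_0=\psi_0\psi_0^*$. The operator $I-P_t$ is the posterior covariance, so
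\begin{equation}\label{eq:bessel}
P_t=\sum_{i\le t}\psi_i\psi_i^*\preceq I,\qquad v_t(x)=\ip{\phi(x)}{P_t\phi(x)},\qquad \|p_t\|^2\le v_{t-1}(x_t).
\end{equation}
A quantity indexed by $t$ is \emph{predictable} if it is determined by the history up to and including the choice of $x_t$. The innovation $Z_t$ is standard normal and independent of that history.

\subsection{Performance Measure}

We study the values of the best evaluated input and of the recommendation $\hat x_T\in\argmax_{\cX}\mu_T$:
\[
V_T=\EE\max_{1\le t\le T}f(x_t),\qquad \overline V_T=\EE f(\hat x_T)=\EE\max_{\cX}\mu_T .
\]
The two usual Bayesian simple regrets are $G-V_T$ and $G-\overline V_T$. The Bayesian cumulative regret is at least $T(G-V_T)$. By \eqref{eq:update}, \eqref{eq:bessel} and the Cauchy--Schwarz inequality, every algorithm satisfies
\begin{equation}\label{eq:any}
\overline V_T\le y_0+\sqrt T .
\end{equation}

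\subsection{Related Work}

PIMS is max-value entropy search with one sample, and it is also GP-UCB with a random coefficient \citep{wang17}. \citet{takeno24} prove the rate $O(\sqrt{T\gamma_T\log T})$ for TS and PIMS on continuous domains. For smooth kernels, later work obtains rates close to $\sqrt T$ for GP-UCB, TS, and other randomized rules \citep{iwazaki,takeno26,zheng}. These results fix $d$ and let $T$ grow, so they do not address budgets polynomial in $d$.

The closest theoretical account of over-exploration is by \citet{russo22}. They observe that TS can be slow when the optimal action is much harder to learn than a good action, and they propose a satisficing version of TS. Theorem~\ref{thm:TS} shows that this obstruction arises under the Gaussian kernel. Theorem~\ref{thm:PIMS} shows that PIMS avoids it, although PIMS still aims at the optimal value. For isotropic Gaussian linear bandits with a horizon proportional to $d$, \citet{singhvi} find that TS loses only a factor between one and two. \citet{wuthrich} analyze modified AFs on large finite domains, with guarantees for the attained value that grow logarithmically in the budget.

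Fixing $\ell$ on the unit sphere corresponds to length scales of order $\sqrt d$ on the unit cube, as recommended by \citet{hvarfner}. \citet{papenmeier} connect the success of high-dimensional BO to local search, and \citet{wu} analyze an explicitly local method. \citet{benning} obtain high-dimensional limits for gradient algorithms on Gaussian random functions. \citet{fan} treat the difficulty of maximizing a sample path over candidate points. Our bound for TS applies even when that maximization is exact. We know of no earlier separation between TS and PIMS of the kind in Table~\ref{tab}.

Our objective is a mixed spherical spin glass, and we borrow two ideas from that field. The first is to represent a band of the sphere by an interior point and to move this point outward by orthogonal increments. This is the design of the algorithm of \citet{subag}, and the motion resembles stochastic localization \citep{eldan}. Here such a point emerges from the AF. The second is that the global optimum can be out of reach while good points are easy to find. \citet{huang} prove this for Lipschitz algorithms, whereas we restrict the number of evaluations. The counting of polynomial degrees in Lemma~\ref{lem:small} is familiar from kernel regression \citep{ghorbani}.

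\section{Over-Exploration of TS}

At iteration $t$, TS draws $g_t\sim p(f\mid\cD_{t-1})$ and evaluates $x_t=\argmax_{\cX}g_t$.

\subsection{Analysis}

Put $q=e^{-\lambda/20}$ and define the \emph{explored set} $B_t=\{x\in\cX:v_t(x)\ge q^2\}$. It increases with $t$ and depends only on the inputs evaluated up to time $t$. For $B\subset\cX$, let $B^+$ be the set of points of $\cX$ within distance $2$ of $B$. Let $\mathrm{vol}$ be the uniform probability measure on $\cX$. The next three lemmas hold under Assumption~\ref{as} for every algorithm.

\begin{lemma}\label{lem:small}
If $t\le(d/\lambda)^{\lambda/16}$, then $\mathrm{vol}(B_t^+)\le e^{-c_1d}$, where $c_1>0$ is absolute.
\end{lemma}

\begin{lemma}\label{lem:gap}
If $\mathrm{vol}(B^+)\le e^{-c_1d}$, then $\EE\sup_Bf\le G_0-\Delta$ under the prior, where $\Delta=c_2d/G_0$ and $c_2>0$ is absolute.
\end{lemma}

\begin{lemma}\label{lem:mean}
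With probability at least $1-2e^{-d}$, we have $|\mu_t(x)|\le e^{-\lambda/25}\sqrt d$ for all $t\ge0$ and $x\in\cX\setminus B_t$.
\end{lemma}

See Appendix~\ref{app:TS} for the proofs. Together they give the following theorem.

\begin{theorem}\label{thm:TS}
There is an absolute $c>0$ such that the following holds under Assumption~\ref{as} for
$T\le\min\{(d/\lambda)^{\lambda/16},e^{cd/\log\lambda}\}$.
\begin{enumerate}
\item[(a)] For every algorithm, with probability at least $1-e^{-2cd/\log\lambda}$,
\[
v_T(x^*)<e^{-\lambda/10}\qquad\text{and}\qquad f(x^*)-\max_{t\le T}f(x_t)\ge c\sqrt{d/\log\lambda}.
\]
\item[(b)] TS satisfies $V_T\le\sqrt{2\log T}+e^{-\lambda/25}\sqrt d+1$.
\item[(c)] If also $T\le e^{\lambda/100}$, then TS satisfies $\overline V_T\le2y_0+2\sqrt{2\log(2T)}+1$.
\end{enumerate}
\end{theorem}
\begin{proof}[Short proof]
Just before a point joins the explored set, its posterior mean is small by Lemma~\ref{lem:mean}. By Lemmas~\ref{lem:small} and~\ref{lem:gap}, the set of points that join is too small for the posterior fluctuation to reach the optimal value on it. Thus $x^*$ never joins. The input of TS has the posterior law of $x^*$, so it also lies outside the explored set, where the posterior mean is small.
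\end{proof}
See Appendix~\ref{app:TS} for the full argument. By part (a), no algorithm has vanishing regret within these budgets. The question is how much of the optimal value an algorithm can collect.

\section{A Nearly Linear Budget for PIMS}

At iteration $t$, PIMS draws $g_t\sim p(f\mid\cD_{t-1})$, computes $g_t^*=\max_{\cX}g_t$, and evaluates
\[
x_t\in\argmin_{x\in\cX}\frac{g_t^*-\mu_{t-1}(x)}{\sigma_{t-1}(x)}.
\]
Ties may be broken by any measurable rule. If $\xi_t$ is the minimum value, then
\begin{equation}\label{eq:ucb}
\mu_{t-1}(x)+\xi_t\sigma_{t-1}(x)\le g_t^*\quad\text{for all }x\in\cX,\quad\text{with equality at }x_t .
\end{equation}

\subsection{Analysis}

\begin{theorem}\label{thm:PIMS}
Suppose that Assumption~\ref{as} and one of the following hold.
\begin{enumerate}
\item[(C)] Cold start: $\cD_0$ is empty and $\lambda\le(\log d)/400$.
\item[(W)] Warm start: $y_0\ge d^{0.498}$ and $\lambda\ge\sqrt d$.
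\end{enumerate}
There are absolute constants $c_3,C_1>0$ such that, for all $T\ge C_1d\log^2\lambda$, PIMS satisfies
\begin{equation}\label{eq:H}
V_T\ge H:=\frac{c_3\sqrt d}{\sqrt{\log\lambda}\,\log\log\lambda},\qquad
\overline V_T\ge c_3\sqrt{\frac d{\log\log\lambda}} .
\end{equation}
Moreover, $\max_{t\le T}f(x_t)\ge H$ with probability at least $1-d^{-1/200}$.
\end{theorem}
\begin{proof}[Short proof]
We maintain that $\mu_t$ is close on $\cX$, up to an additive constant, to a bump $M\phi(z)$. Its center $z$ lies inside the sphere, and its height is $M=G\rho$, where $\rho=e^{-A/2}$ and $A=\lambda-|z|^2$.

Since $\xi_t\approx G$, rule \eqref{eq:ucb} approximately maximizes $\mu_{t-1}-Gv_{t-1}/2$. For the bump, this means choosing $x_t\approx z+w_t$, where $w_t\perp z$, $|w_t|^2\approx A$, and the direction of $w_t$ has been used little so far. The update \eqref{eq:update} then has a first-order part $Z_t\rho\,\partial_{w_t}\phi(z)/\omega_t$. This part is tangent to the family of bumps. It moves $z$ by $Z_tw_t/(G\omega_t)$ and preserves the shape of the bump. The higher-order parts have large total norm, but their sum is uniformly small as a function.

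The moves of $z$ are nearly orthogonal, so $A$ decreases at a rate of order $A/G^2$ per iteration. This continues until $M^2\asymp d/A$, which takes $O(G^2\log\lambda)$ iterations. At that time the evaluated inputs have value about $M^2/G$, and the point of $\cX$ nearest to $z$ has posterior mean about $M$.
\end{proof}
See Appendix~\ref{app:PIMS} for the full argument. Its main task is to show that deviations from the bump, which feed back into the choice of $x_t$, stay small while $M$ grows by a large factor.

\subsection{Relationship with TS and GP-UCB}

\begin{corollary}
Under (C), PIMS attains $V_T\ge H$ with $T=O(d\log^2\lambda)$, and TS has $V_T<H$ for all $T\le(d/\lambda)^{\lambda/16}$. Under (W) with $\lambda=d/C_0$, PIMS attains $V_T\ge H$ with $T=O(d\log^2d)$, and TS has $\max\{V_T,\overline V_T\}<H$ whenever $\log T\le cd/(\log d\,(\log\log d)^2)$.
\end{corollary}
\begin{proof}
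These budgets are admissible in Theorem~\ref{thm:TS}, including part (c) in the second case. Each term in its bounds is less than $H/3$ when $C_0$ is large and $c$ is small. The claims for PIMS are Theorem~\ref{thm:PIMS}.
\end{proof}

By \eqref{eq:any}, the budget of PIMS for its recommendation is optimal up to a factor $O(\log^2\lambda\,\log\log\lambda)$. The proof uses the sampled maximum only to show that $\xi_t$ is close to $G$. Therefore Theorem~\ref{thm:PIMS} also holds for GP-UCB with the constant coefficient $\beta^{1/2}=G$. PIMS finds this coefficient without tuning.

\section{Conclusion}

We proved that using the maximum value of a posterior sample, in place of its maximizer, can reduce the number of evaluations from superpolynomial to nearly linear in the dimension. Both rules evaluate inputs of nearly maximal variance. PIMS places them around a common center, and in this way it performs an implicit noisy gradient ascent.

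\paragraph{Limitations and Future Works}
The constants and exponents are not optimized, so the theorems are asymptotic. We assume exact sampling and exact maximization, and we use the symmetry of the sphere. The nearly exponential separation needs an initial observation as good as the best of $\exp(\Theta(y_0^2))$ random draws. We do not know how PIMS behaves from a cold start when $\lambda\gg\log d$. For $T>e^{\lambda/100}$, our bound for TS covers its evaluated inputs but not its recommendation. We also do not claim that PIMS is better than TS for every prior or budget.

\appendix

\section{Proof regarding TS}\label{app:TS}

Both proofs use the following coordinates. Let $\cE(u)=(u^{\otimes p}/\sqrt{p!})_{p\ge0}\in\bigoplus_{p\ge0}(\RR^d)^{\otimes p}$, so that $\ip{\cE(u)}{\cE(u')}=e^{\ip u{u'}}$. For fixed $z\in\RR^d$, the map $\phi(z+u)\mapsto e^{-|u|^2/2}\cE(u)$ extends to an isometry from $\cH$ onto the symmetric tensors. We call this the \emph{frame at $z$}. In it, $\phi(z)$ is the unit tensor of degree $0$, and $\partial_e\phi(z)$ is the tensor $e$ of degree $1$. The standard facts (F1)--(F4) are listed in Appendix~\ref{app:aux}.

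\subsection{Proof of Lemma~\ref{lem:small}}

Let $\Pi$ be the projection onto the range of $P_t$, and let $\mathcal B$ be an orthonormal basis of that range. Then $|\mathcal B|\le2(d/\lambda)^{\lambda/16}$ and $v_t(y)\le\|\Pi\phi(y)\|^2$. Use the frame at $0$ and write $\bar y=y/R$. For $y\in\cX$, the component of $\phi(y)$ of degree $p$ is $\sqrt{\pi_p}\,\bar y^{\otimes p}$, where $\pi_p=e^{-\lambda}\lambda^p/p!$. By the Poisson tail bounds, the components with $p\notin[\lambda/2,2\lambda]$ have total squared norm at most $2e^{-\lambda/8}$.

Let $\eta=(4e)^{-4}$, and suppose that $\bar y=\bar x+u$ with $x\in\cX$ and $|u|\le\eta$. For $p\in[\lambda/2,2\lambda]$, expand
\[
\bar y^{\otimes p}=\sum_i\binom pi\mathrm{Sym}\bigl(u^{\otimes i}\otimes\bar x^{\otimes(p-i)}\bigr).
\]
The terms with $i>\lambda/4$ contribute to $\phi(y)$ a vector of norm at most $4^\lambda\eta^{\lambda/4}=e^{-\lambda}$. Let $\phi'$ be the contribution of the terms with $i\le\lambda/4$. Since $\sum_i\binom pi^2\le16^\lambda$, the Cauchy--Schwarz inequality gives
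\[
\|\Pi\phi'\|^2\le16^\lambda\Gamma(x),\qquad
\Gamma(x)=\sum_{h\in\mathcal B}\ \sum_{\lambda/2\le p\le2\lambda}\ \sum_{i\le\lambda/4}\bigl\|h_p[\bar x^{\otimes(p-i)}]\bigr\|^2 .
\]
Here $h_p$ is the component of $h$ of degree $p$, and the bracket denotes contraction.

Let $x,x'$ be independent and uniform on $\cX$, and let $\lambda/4\le j\le2\lambda$. The second moment operator of $\bar x^{\otimes j}$ has Hilbert--Schmidt norm
\[
(\EE\ip{\bar x}{\bar x'}^{2j})^{1/2}\le(2j/d)^{j/2}\le(4\lambda/d)^{\lambda/8}.
\]
Hence $\EE\Gamma(x)\le\lambda|\mathcal B|(4\lambda/d)^{\lambda/8}$. As $d/\lambda\ge C_0$, Markov's inequality shows that $16^\lambda\Gamma\le e^{-2\lambda}$ on a set of volume at least $1/2$. Every $y\in\cX$ within distance $\eta R$ of this set satisfies
\[
\sqrt{v_t(y)}\le\sqrt2e^{-\lambda/16}+2e^{-\lambda}<q .
\]
Thus $B_t^+$ is at distance at least $\eta R-2\ge\eta R/2$ from a set of volume at least $1/2$. The claim follows from (F3). \qed

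\subsection{Proof of Lemma~\ref{lem:gap}}

By continuity, it suffices to treat finite $B$. For $y\in B$, let $\mathcal A_y$ be the event that $y$ uniquely maximizes $f$ over $B$ and $f(x^*)-2\Delta\le f(y)\le2G_0$. Let $\mathcal A'_y$ be the event that $y$ uniquely maximizes $f$ over $B$ and $x^*\in B^+$.

If $f\in\mathcal A_y$, then $f+4\Delta\phi(y)\in\mathcal A_y'$. Indeed, $y$ remains the maximizer over $B$. Its new value is at least $f(x^*)+2\Delta$, while points farther than $2$ from $y$ have new value at most $f(x^*)+4e^{-2}\Delta$. The Cameron--Martin formula gives
\[
\Pr(\mathcal A'_y)\ge\EE\bigl[1_{\mathcal A_y}e^{-4\Delta f(y)-8\Delta^2}\bigr]\ge e^{-12\Delta G_0}\Pr(\mathcal A_y).
\]
The events $\mathcal A_y'$ are disjoint, and $x^*$ is uniform by (F4). Hence $\sum_y\Pr(\mathcal A_y)\le e^{(12c_2-c_1)d}\le1/4$ for small $c_2$. Also $\Pr(f(x^*)>2G_0)\le1/4$. So $\max_Bf<f(x^*)-2\Delta$ with probability at least $1/2$. Since $\max_Bf\le f(x^*)$ always, taking expectations proves the lemma. \qed

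\subsection{Proof of Lemma~\ref{lem:mean}}

Take a $q$-net of $\cX$ with at most $(3R/q)^d\le e^{\lambda d}$ points. For a net point $x'$, the martingale $\mu_t(x')-\mu_0(x')=\sum_{i=1}^tZ_i\psi_i(x')$ has conditionally Gaussian increments, whose variances sum to at most $v_t(x')$. The exponential martingale inequality gives
\[
\Pr\bigl(\exists t:\ |\mu_t(x')-\mu_0(x')|>4q\sqrt{\lambda d},\ v_t(x')\le4q^2\bigr)\le2e^{-2\lambda d}.
\]
The union of these events over the net has probability at most $e^{-d}$.

Let $\mathrm{osc}$ be the supremum of $|(f-\mu_0)(x)-(f-\mu_0)(x')|$ over $x,x'\in\cX$ with $|x-x'|\le q$. These increments have variance at most $q^2$, and Dudley's bound gives $\EE\,\mathrm{osc}\le Cq\sqrt{\lambda d}$. Apply (F1) and Doob's inequality to an exponential of $\EE[\mathrm{osc}\mid\cD_t]$. With probability at least $1-e^{-d}$, this martingale stays below $Cq\sqrt{\lambda d}$. It bounds the corresponding increments of $\mu_t-\mu_0$.

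If $x\notin B_t$, its nearest net point has $v_t\le4q^2$, because $\sqrt{v_t}$ is $1$-Lipschitz. Also $|\mu_0(x)|\le y_0\sqrt{v_0(x)}\le q\sqrt d$. Therefore $|\mu_t(x)|\le Cq\sqrt{\lambda d}\le e^{-\lambda/25}\sqrt d$. \qed

\subsection{Proof of Theorem~\ref{thm:TS}}

(a) We have $\Delta\asymp\sqrt{d/\log\lambda}$. Thus both $e^{-\lambda/25}\sqrt d$ and $y_0+1$ are at most $\Delta/8$.

Condition on $\cD_{t-1}$ and $x_t$. Then $B_t$ is fixed, and $f-\mu_{t-1}$ is a centered GP with covariance dominated by $k$. By Lemmas~\ref{lem:small} and~\ref{lem:gap}, (F2) and (F1),
\[
\sup_{B_t}(f-\mu_{t-1})\le G_0-3\Delta/4
\]
except with probability $e^{-\Delta^2/32}$. The same holds for $\sup_{B_0}(f-\mu_0)$. We have $\mu_0\le y_0$ everywhere, and Lemma~\ref{lem:mean} bounds $\mu_{t-1}$ on $B_t\setminus B_{t-1}$. Hence $\sup_{B_T}f\le G_0-\Delta/2$ except with probability $(T+1)e^{-\Delta^2/32}+2e^{-d}$.

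By (F1), $f(x^*)\ge G_0-\Delta/4$ except with probability $e^{-\Delta^2/128}$. On these events $x^*\notin B_T$. Every evaluated input belongs to $B_T$, because its explained variance is at least $1/(1+\sigma^2)$. This proves (a) for small $c$.

(b) For TS, $\Pr(x_t\in B_{t-1})=\Pr(x^*\in B_{t-1})$. So, except with probability $2e^{-cd/\log\lambda}$, we have $x_t\notin B_{t-1}$ for all $t\le T$ and the conclusion of Lemma~\ref{lem:mean} holds. Doob's inequality gives $\EE\sup_t\sup_{\cX}\mu_t^2\le4\EE\sup_{\cX}f^2\le Cd\log\lambda$. By the Cauchy--Schwarz inequality, the exceptional event therefore contributes at most $1$ to $\EE\max_t\mu_{t-1}(x_t)$. Each $f(x_t)-\mu_{t-1}(x_t)$ is conditionally centered Gaussian with variance at most $1$. The maximum of these $T$ variables has mean at most $\sqrt{2\log T}$, which proves (b).

(c) On the event in (b), $k(x_i,x_t)^2/(1+\sigma^2)\le v_{t-1}(x_t)<q^2$ for $i<t$. By the triangle inequality, each $x$ then has $k(x,x_t)\le(\sqrt2q)^{1/4}$ for all but at most one $t$. Moreover $\|p_t\|\le q$ and $\omega_t^2\ge1-q^2$. Since $q^{1/4}=e^{-\lambda/80}$ and $T\le e^{\lambda/100}$, we get $\sum_{t=0}^T|\psi_t(x)|\le2$. Thus $\max_{\cX}\mu_T\le2y_0+2\max_t|Z_t|$. The exceptional event again contributes at most $1$. \qed

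\section{Proof regarding PIMS}\label{app:PIMS}

We choose a large absolute constant $K$, then a small absolute constant $c_0$, and then $C_0$. In this appendix $o(1)$ denotes a quantity that these last two choices make as small as we wish, uniformly in everything else. In Sections~\ref{app:inv}--\ref{app:ind}, constants $C$ do not depend on $K$ or $c_0$. Note that a large $C_0$ forces $d$ to be large.

\subsection{The Invariant}\label{app:inv}

For $z\in\RR^d$, put $A(z)=\lambda-|z|^2$, $\rho(z)=e^{-A(z)/2}$ and $\Phi(z)=\rho(z)\phi(z)$. Then $\Phi=\phi$ on $\cX$, and
\begin{equation}\label{eq:Phi}
\ip{\Phi(z)}{\Phi(z')}=e^{\ip z{z'}-\lambda},\qquad \Phi(z+u)=\rho(z)e^{\ip zu}\cE(u)\ \text{ in the frame at }z.
\end{equation}
Set
\[
\kappa=d^{-1/200},\qquad n=\lfloor\kappa^6d\rfloor,\qquad\Lambda=\kappa^{39}n,\qquad\theta(s)=\frac sd\log\frac{G^2}s .
\]
Every fixed power of $\log d$ is $o(\kappa^{-1})$. The function $\theta$ increases on $(0,G^2/e)$. Define $s_*$ in this interval by $\theta(s_*)=c_0$, and put $A_*=\log(G^2/s_*)$. Then $e^{A_*}/A_*=G^2/(c_0d)$, so \eqref{eq:G} gives
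\begin{equation}\label{eq:sstar}
\log(1/c_0)\le A_*\le3\log\log\lambda,\qquad s_*=c_0d/A_* .
\end{equation}

In case (C), let $S_0=G\Phi(0)$, which equals the constant $h_0=Ge^{-\lambda}$ on $\cX$. In case (W), let $S_0=\mu_0$ and $h_0=0$. In both cases $s_0=\|S_0\|^2$ satisfies
\[
2\kappa G^2\le s_0\le s_*/20,\qquad 0\le h_0\le s_0/G .
\]
We will define a predictable decomposition $\psi_t=\tp_t+r_t$, with $\tp_0=\psi_0$. Put
\[
S_t=S_0+\sum_{i=1}^tZ_i\tp_i,\qquad\Omega_t=\sum_{i=1}^tZ_ir_i,\qquad\text{so that}\qquad\mu_t=S_t+\Omega_t-h_0\ \text{ on }\cX .
\]
We divide time into \emph{stages} of $n$ iterations. At a time $\tau$ between stages, write $S=S_\tau$ and $s=\|S\|^2$. The invariant is
\begin{equation}\label{eq:inv}
s\ge s_0,\qquad\min_{z\in\RR^d}\|S-G\Phi(z)\|^2\le Ks\theta(s),\qquad\sum_{i\le\tau}\|\tp_i\|^2\le2s .
\end{equation}
The minimum exists because $\|\Phi(z)\|\to\infty$ as $|z|\to\infty$.

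The invariant holds at $\tau=0$. In case (C) the minimum is zero. In case (W), take $z$ on the segment from $0$ to $x_0$ with $A(z)=\log(G^2/s_0)\le\log d$. Then $|z-x_0|\le A(z)/R$, and the squared distance is at most $s_0(\log d)^2/\lambda\le s_0\theta(s_0)$.

We open a stage at time $\tau$ if \eqref{eq:inv} holds, $s\le s_*$, all earlier stages were successful in the sense defined below, and the new stage has index at most $\kappa^{-7}$. Otherwise the construction stops. The stages are part of the analysis only.

\subsection{Construction within a Stage}

Fix an opened stage, which consists of the iterations $\tau<t\le\tau+n$. Let $z$ attain the minimum in \eqref{eq:inv}, and write
\[
A=A(z),\quad\rho=\rho(z),\quad M=G\rho,\quad U=S-G\Phi(z),\quad\theta=\theta(s),\quad Y=K\theta=o(1).
\]
By minimality, $U$ is orthogonal to $\partial_e\Phi(z)$ for every $e\in\RR^d$. Since $\|U\|^2\le Ys$, we have
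\begin{equation}\label{eq:sizes}
M^2=(1+o(1))s,\quad A=\log(G^2/s)+o(1),\quad 1/A=o(1),\quad\kappa\le\rho^2\le\theta,\quad A\rho^2\le2\theta .
\end{equation}
In particular, $A\le(\log d)/200$.

We maintain increasing subspaces $W_t\subset\RR^d$ of heavily used directions, starting from $W_{\tau+1}=\mathrm{span}(z)$. Decompose
\[
x_t=z+\delta_t+w_t,\qquad\delta_t\in W_t,\qquad w_t\perp W_t,\qquad a_t=\ip z{\delta_t}.
\]
Call iteration $t$ \emph{regular} if
\begin{equation}\label{eq:reg}
v_{t-1}(x_t)\le\tfrac12,\qquad\|p_t-\Phi(z)\|\le3\rho\sqrt Y,\qquad a_t^2+|\delta_t|^2\le1.2Y .
\end{equation}
This is a predictable property. At a regular iteration, $\omega_t^2\in[1/2,2]$ and $|w_t|^2=A-2a_t-|\delta_t|^2=A+o(1)$.

Let $N_t=\sum w_iw_i^\top$, summed over the regular $i\le t$ of this stage. To obtain $W_{t+1}$ from $W_t$, repeatedly adjoin a unit vector $e$ that is orthogonal to the current subspace and has $e^\top N_te>\kappa^{80}n$, until none remains. Put $N=N_{\tau+n}$. The adjoined vectors are orthonormal, and $\tr N\le n\log d$. Also $w_t^\top N_{t-1}w_t\le\kappa^{80}n|w_t|^2$. Hence
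\begin{equation}\label{eq:N}
\dim W_{\tau+n}\le1+\kappa^{-80}\log d,\qquad\|N\|_{\rm op}\le\|N\|_{\rm F}\le2\kappa^{40}n\log d .
\end{equation}

At a regular iteration, define
\[
r_t=\frac{\Phi(x_t)-\Phi(z+\delta_t)-\partial_{w_t}\Phi(z+\delta_t)}{\omega_t},\qquad b_t=\frac{w_t}{\omega_t}.
\]
At any other iteration, put $r_t=0$ and $b_t=0$. In both cases, put
\[
\tp_t=\psi_t-r_t,\qquad e_t=\tp_t-\partial_{b_t}\Phi(z).
\]
Since $b_t\perp z$, we have $\|\partial_{b_t}\Phi(z)\|=\rho|b_t|$. At a regular iteration,
\[
\omega_te_t=\bigl(\Phi(z+\delta_t)-p_t\bigr)+\bigl(\partial_{w_t}\Phi(z+\delta_t)-\partial_{w_t}\Phi(z)\bigr).
\]
By \eqref{eq:Phi} and $w_t\perp z,\delta_t$, the second bracket has norm $|w_t|\,\|\Phi(z+\delta_t)-\Phi(z)\|$. Furthermore,
\[
\|\Phi(z+\delta_t)-\Phi(z)\|^2=\rho^2\bigl((e^{a_t}-1)^2+e^{2a_t}(e^{|\delta_t|^2}-1)\bigr)\le(1.2+o(1))Y\rho^2 .
\]
The first bracket thus has norm at most $5\rho\sqrt Y$. As $|w_t|$ is large, we obtain
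\begin{equation}\label{eq:e}
\|e_t\|^2\le1.3Y\rho^2|b_t|^2\qquad\text{at regular iterations.}
\end{equation}
At other iterations $e_t=\tp_t=\psi_t$. So $\|\tp_t\|\le1$ and $\|e_t\|\le1$ always.

\subsection{Martingale Estimates}

Sums over $t$ now range over the stage. Let $b=\sum_tZ_tb_t$ and $\Xi=\sum_tZ_te_t$. Call the stage \emph{successful} if the following hold.
\begin{enumerate}
\item[(E1)] $\sup_{y\in\RR^d}|\Omega_t(y)-\Omega_\tau(y)|\le\kappa^7\sqrt n$ for all $t$ in the stage.
\item[(E2)] For each of the sequences $m_i=\tp_i$, $m_i=b_i$ and $m_i=e_i$, and all $t$ in the stage,
\[
\Bigl|\,\bigl\|\textstyle\sum_{\tau<i\le t}Z_im_i\bigr\|^2-\sum_{\tau<i\le t}\|m_i\|^2\Bigr|\le\kappa^{10}n .
\]
\item[(E3)] Each of $|\ip S{S_{\tau+n}-S}|$, $|\ip U\Xi|$ and $|\ip U{b\otimes b}|/G$ is at most $\kappa^{10}n$. The last pairing is taken in the frame at $z$.
\end{enumerate}

\begin{lemma}\label{lem:succ}
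For every $y\in\RR^d$, we have $\sum_t|\nabla r_t(y)|^2\le\Lambda$. Given the history up to time $\tau$, the stage is successful with probability at least $1-\kappa^{10}$.
\end{lemma}
\begin{proof}
Use the frame at $z$. At a regular iteration, Taylor's formula and \eqref{eq:Phi} give $r_t=\mathrm{Sym}(w_t\otimes w_t\otimes\chi_t)$, where
\[
\chi_t=\frac{e^{-|x_t-z|^2/2}}{\omega_t}\int_0^1(1-\alpha)\Bigl(\sqrt{\tfrac{(p+1)(p+2)}{p!}}\,(\delta_t+\alpha w_t)^{\otimes p}\Bigr)_{p\ge0}\,d\alpha .
\]
We have $|\delta_t+\alpha w_t|\le|x_t-z|$. A Poisson variable $p$ with mean $m$ satisfies $\EE(p+1)(p+2)\le(m+2)^2$. Hence $\|\chi_t\|\le|x_t-z|^2+2\le\log d$.

For $h\in\cH$, contracting the first index of $h$ with $w_t$ gives
\[
\sum_t\ip h{r_t}^2\le(\log d)^3\|N\|_{\rm op}\|h\|^2 .
\]
Together with \eqref{eq:bessel} and \eqref{eq:N}, this shows that $\sum_tm_tm_t^*\preceq\Lambda I$ for each sequence in (E2).

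The part of $\phi(z+u)$ of degree at least $2$ is $u\otimes u\otimes\zeta(u)$, where $\zeta(u)=e^{-|u|^2/2}(u^{\otimes p}/\sqrt{(p+2)!})_{p\ge0}$. We have $\|\zeta\|\le1$ and $|u|^2\|\zeta\|\le1$, so $|u|\|\zeta\|\le1$. For a unit vector $e$, the identity $\|\partial_e\phi\|=1$ then gives $|u|^2\|\partial_e\zeta\|\le3$. Since $r_t(z+u)=\ip{w_t}u^2\ip{\chi_t}{\zeta(u)}$, its gradient vanishes at $u=0$, and otherwise
\[
|\nabla r_t(z+u)|\le5\,|\ip{w_t}{u/|u|}|\,|w_t|\,\|\chi_t\| .
\]
Squaring, summing and using \eqref{eq:N} proves the first claim.

As an operator between the first index and the remaining ones, $u\otimes(u\otimes\zeta(u))$ has rank one and norm at most $1$. Therefore
\[
\sup_y|\Omega_t(y)-\Omega_\tau(y)|\le\Bigl\|\sum_{\text{regular }i\le t}Z_i\,w_i(w_i\otimes\chi_i)^*\Bigr\|_{\rm op}.
\]
By \eqref{eq:N}, Lemma~\ref{lem:mart}(ii) applies with the present $\Lambda$ and $L=(\log d)^4$. By Markov's inequality, (E1) fails with probability at most $C\kappa^{39-28}(\log d)^6$. By Lemma~\ref{lem:mart}(i), (E2) fails with probability at most $C\kappa^{39-20}(\log d)^3$.

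The first two quantities in (E3) have second moment at most $\Lambda G^2$. Each exceeds $\kappa^{10}n$ with probability at most $C\kappa^{13}\log d$. For the third, let $U_2$ be the symmetric matrix that forms the degree $2$ component of $U$, and let $|U_2|$ be its matrix absolute value. Then
\[
\EE|b^\top U_2b|\le\EE\, b^\top|U_2|b=\EE\sum_tb_t^\top|U_2|b_t\le2\|U\|\,\EE\|N\|_{\rm F}\le G\Lambda .
\]
So this condition fails with probability at most $\kappa^{29}$.
\end{proof}

Until the end of Section~\ref{app:ind}, assume that the stage is successful and that
\begin{equation}\label{eq:gstar}
|g_t^*-G|\le\kappa^3G
\end{equation}
throughout it. The arguments there are deterministic. There are at most $\kappa^{-7}$ stages, so (E1) gives $|\Omega_{t-1}|\le\sqrt n$. By (E2), $\|S_{t-1}-S\|^2\le2n$. As $\sqrt n\le\kappa^3G$, every $t$ in the stage satisfies
\begin{equation}\label{eq:approx}
|\mu_{t-1}(x)+h_0-\ip S{\phi(x)}|\le3\kappa^3G\qquad\text{for all }x\in\cX .
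\end{equation}

\subsection{Most Iterations Are Regular}

We compare $x_t$ with a random input $x'=z+u\in\cX$. Here $u$ is uniform on the sphere of radius $\sqrt A$ in a hyperplane orthogonal to $z$. We write $\EE'$ and $\Var'$ for the mean and variance over $u$ alone.

\begin{lemma}\label{lem:comp}
For every $t$ in the stage,
\[
\EE'\mu_{t-1}(x')\ge\ip S{\Phi(z)}-h_0-4\kappa^3G,\qquad\EE'\sigma_{t-1}(x')\ge1-\tfrac12\rho^2(1+C\theta).
\]
\end{lemma}
\begin{proof}
Let $\bar\phi=\EE'\phi(x')$, and let $u'$ be an independent copy of $u$. By \eqref{eq:Phi}, we have $\ip{\bar\phi}{\Phi(z)}=\rho^2$ and $\|\bar\phi\|^2=\rho^2\EE'e^{\ip u{u'}}$. So (F3) gives
\[
\|\bar\phi-\Phi(z)\|^2=\|\bar\phi\|^2-\rho^2\le C\rho^2A^2/d .
\]
With \eqref{eq:approx}, this proves the first inequality.

The covariance operator of $\phi(x')$ has the same nonzero eigenvalues as the integral operator with kernel $\rho^2(e^{\ip u{u'}}-\EE'e^{\ip u{u'}})$. This operator is rotation invariant and annihilates constants. Its nonzero eigenvalues therefore have multiplicity at least $d-1$. Its Hilbert--Schmidt norm is at most $C\rho^2A/\sqrt d$ by (F3). Hence
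\[
\Var'h(x')\le C\rho^2\frac Ad\|h\|^2\qquad\text{for all }h\in\cH .
\]
Apply this to each $\tp_i$, using $\sum_{i<t}\|\tp_i\|^2\le2s+n\le3s$. Apply the Poincar\'e inequality in (F3) to each $r_i$, using Lemma~\ref{lem:succ} in at most $\kappa^{-7}$ stages. By \eqref{eq:bessel} and \eqref{eq:sizes},
\[
\EE'v_{t-1}(x')\le\|\bar\phi\|^2+\sum_{i<t}\Var'\psi_i(x')
\le\|\bar\phi\|^2+C\rho^2\frac{As}d+C\frac Ad\kappa^{-7}\Lambda\le\rho^2(1+C\theta).
\]
The function $v_{t-1}$ is $2$-Lipschitz, so $\EE'v_{t-1}(x')^2\le C\rho^4+CA/d\le C\rho^2\theta$. The second inequality now follows from $\sqrt{1-v}\ge1-v/2-v^2/2$ on $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:regular}
All but at most $\kappa^{-87}$ iterations of the stage are regular and satisfy $\mu_{t-1}(x_t)\ge(1-o(1))s/G-h_0$.
\end{lemma}
\begin{proof}
Let $\mathcal V_t$ be the span of $\phi(z)$ and of $\partial_e\phi(z)$ for $e\in W_t$. Let $\mathcal V$ be the span of $\mathcal V_{\tau+n}$ and $S$. By \eqref{eq:bessel}, $\sum_t\|\Pi_{\mathcal V}\psi_t\|^2\le\dim\mathcal V$, where $\Pi_{\mathcal V}$ is the orthogonal projection. By \eqref{eq:N}, all but at most $\kappa^{-87}$ iterations therefore have $\|\Pi_{\mathcal V}\psi_t\|\le\kappa^3$. Fix such a $t$, drop its index, and put $v=v_{t-1}(x_t)$. From \eqref{eq:update} and \eqref{eq:approx},
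\begin{equation}\label{eq:paid}
\|\Pi_{\mathcal V}(\phi(x_t)-p)\|\le2\kappa^3,\qquad|\mu_{t-1}(x_t)+h_0-\ip Sp|\le5\kappa^3G .
\end{equation}

\emph{The coefficient.} Since $\mu_{t-1}(x_t)\le\sqrt s+5\kappa^3G<g_t^*$, we have $\xi>0$. By the equality in \eqref{eq:ucb} and $\|p\|^2\le v$,
\[
g_t^*\le\sqrt{sv}+\xi\sqrt{1-v}+5\kappa^3G\le\sqrt{s+\xi^2}+5\kappa^3G .
\]
With \eqref{eq:gstar}, this gives $\xi\ge G(1-C\rho^2)$. Next, average \eqref{eq:ucb} over $x'$ and use Lemma~\ref{lem:comp}. Since $\ip S{\Phi(z)}=(1+o(1))G\rho^2$ and $h_0\le s/G$, we get $\xi\le G(1+C\rho^2)$. Thus $|\xi/G-1|\le C\theta$.

\emph{The comparison.} By \eqref{eq:ucb}, $x_t$ maximizes $\mu_{t-1}+\xi\sigma_{t-1}$. Use Lemma~\ref{lem:comp}, \eqref{eq:paid} and $\sqrt{1-v}\le1-v/2$ to obtain
\[
\ip Sp-\frac\xi2v\ge\ip S{\Phi(z)}-\frac\xi2\rho^2(1+C\theta)-9\kappa^3G .
\]
The right side is $(1/2+o(1))G\rho^2>0$. Hence $\xi v/2\le\sqrt{sv}$, and so $v\le C\rho^2\le1/2$. We may now replace $\xi$ by $G$ at a cost of $CG\rho^2\theta$. Using $\|p\|^2\le v$ and $\kappa^3\le\rho^2\theta$, we find
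\[
\ip Sp-\frac G2\|p\|^2\ge\ip S{\Phi(z)}-\frac G2\|\Phi(z)\|^2-CG\rho^2\theta .
\]
Completing the squares gives
\begin{equation}\label{eq:square}
\|S-Gp\|^2\le\|U\|^2+C\theta M^2\le1.1YM^2,
\end{equation}
where we fix $K\ge20C$. By the triangle inequality, $\|p-\Phi(z)\|\le2.1\rho\sqrt Y$. This is the second condition in \eqref{eq:reg}. With \eqref{eq:paid}, it also gives the claimed bound on $\mu_{t-1}(x_t)$.

\emph{The displacement.} Put
\[
\nu=\rho^{-1}\Pi_{\mathcal V_t}(\phi(x_t)-\Phi(z))=(e^a-1)\phi(z)+e^a\partial_\delta\phi(z),\qquad
\nu_0=\rho^{-1}\partial_\delta\Phi(z)=a\phi(z)+\partial_\delta\phi(z).
\]
By \eqref{eq:paid}, $\nu$ differs from $\rho^{-1}\Pi_{\mathcal V_t}(p-\Phi(z))$ by at most $2\kappa^3/\rho=o(\sqrt Y)$. Thus $\|\nu\|\le3\sqrt Y$, which implies $|a|+|\delta|\le C\sqrt Y$ and $\|\nu-\nu_0\|\le CY$. The vector $\nu_0$ lies in $\mathcal V_t$ and is orthogonal to $U$. Therefore
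\[
\|\nu_0\|^2\le\rho^{-1}\ip{\nu_0}{p-\Phi(z)}+o(\sqrt Y)\|\nu_0\|
=M^{-1}\ip{\nu_0}{Gp-S}+o(\sqrt Y)\|\nu_0\| .
\]
By \eqref{eq:square}, $a^2+|\delta|^2=\|\nu_0\|^2\le(1.1+o(1))Y\le1.2Y$. This is the last condition in \eqref{eq:reg}.
\end{proof}

\subsection{Propagation of the Invariant}\label{app:ind}

\begin{lemma}\label{lem:ind}
The invariant \eqref{eq:inv} holds at time $\tau+n$, and $s'=\|S_{\tau+n}\|^2$ satisfies
\[
\frac{ns}{4G^2}\log\frac{G^2}s\le s'-s\le n .
\]
\end{lemma}
\begin{proof}
Put $Q=\rho^2\sum_t|b_t|^2$. By Lemma~\ref{lem:regular}, $nA\rho^2/3\le Q\le3nA\rho^2$. In particular $\theta Q\ge\kappa^2n$, so both $\kappa^{10}n$ and $\kappa^{-87}$ are $o(\theta Q)$. By \eqref{eq:e},
\[
\sum_t\|e_t\|^2\le(1.3+o(1))YQ,\qquad\sum_t\|\tp_t\|^2=(1+o(1))Q .
\]
Now (E2) and (E3) give
\[
s'-s=(1+o(1))Q,\qquad\|\Xi\|^2\le(1.3+o(1))YQ,\qquad\rho^2|b|^2=(1+o(1))Q .
\]
This proves the bounds on $s'-s$, and the first and third parts of \eqref{eq:inv}.

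For the second part, use the center $z+b/G$. We have $S_{\tau+n}=G\Phi(z)+U+\partial_b\Phi(z)+\Xi$. As $b\perp z$, \eqref{eq:Phi} gives
\[
S_{\tau+n}-G\Phi(z+b/G)=U+\Xi-J,\qquad J=M\bigl((b/G)^{\otimes p}/\sqrt{p!}\bigr)_{p\ge2}.
\]
Let $\varepsilon=|b|^2/G^2$. Then $\varepsilon\le\kappa^5$ and $M^2\varepsilon\le2Q$, so $\|J\|^2\le M^2\varepsilon^2=o(\theta Q)$. Separating degree $2$ from the higher degrees and using (E3), we get
\[
|\ip UJ|\le\kappa^{10}n+\|U\|M\varepsilon^{3/2}\le\kappa^{10}n+2\kappa^{5/2}Q=o(\theta Q).
\]
Also $|\ip U\Xi|=o(\theta Q)$ by (E3), and $|\ip\Xi J|\le\|\Xi\|\|J\|=o(YQ)$. Therefore
\[
\|U+\Xi-J\|^2\le\|U\|^2+1.4K\theta Q .
\]
The derivative of $s\mapsto s\theta(s)$ is $\theta(s)(2-1/\log(G^2/s))$. Hence $s'\theta(s')-s\theta(s)\ge1.5\theta Q$. The allowance $Ks\theta(s)$ thus grows faster than the squared distance, and the second part of \eqref{eq:inv} is preserved.
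\end{proof}

\subsection{Proof of Theorem~\ref{thm:PIMS}}

Each $g_t^*$ has the same marginal law as $f(x^*)$. Each $f(x_t)-\mu_{t-1}(x_t)$ is conditionally centered Gaussian with variance at most $1$. By (F1), Lemma~\ref{lem:succ} and a union bound, the following event has probability at least $1-\kappa$: every opened stage is successful, and for all $t\le\kappa^{-7}n$, both \eqref{eq:gstar} and $f(x_t)\ge\mu_{t-1}(x_t)-\log d$ hold. We work on this event.

By Lemma~\ref{lem:ind}, each stage preserves \eqref{eq:inv} and multiplies $\log(G^2/s)$ by at most $1-n/(5G^2)$. This quantity starts at most at $\min\{\lambda,\log d\}$, and it is at least $1$ while $s\le s_*$. Hence all opened stages end by time
\[
5G^2\log\min\{\lambda,\log d\}+n\le C_1d\log^2\lambda .
\]
Their number is less than $\kappa^{-7}-1$. So the construction stops only because $s$ exceeds $s_*$. The last opened stage starts with $s\ge s_*-n\ge s_*/2$.

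In that stage, Lemma~\ref{lem:regular} and $h_0\le s_*/(20G)$ give an iteration with
\[
f(x_t)\ge\frac{s_*}{3G}-\log d\ge\frac{s_*}{4G}.
\]
By \eqref{eq:G} and \eqref{eq:sstar}, this is at least $2H$ for a small absolute $c_3$. The complementary event changes $V_T$ by at most $(\kappa\,\EE\sup_{\cX}f^2)^{1/2}=o(H)$. This proves the claims about the evaluated inputs.

For the recommendation, let $\tau$ and $z$ be the starting time and the center of the last stage. Put $x^\circ=Rz/|z|\in\cX$. Since $A\le A_*+1$, we have $|x^\circ-z|\le A/R=o(1)$. By \eqref{eq:approx},
\[
\mu_\tau(x^\circ)\ge Mk(x^\circ,z)-\|U\|-h_0-3\kappa^3G\ge\sqrt{s_*}/2 .
\]
The process $\max_{\cX}\mu_t$ is a submartingale. Stop it when it first reaches $\sqrt{s_*}/2$, or at time $T$ if that is earlier. For any fixed $x\in\cX$, it is bounded below by the martingale $\mu_t(x)-\mu_0(x)$, whose second moment at the stopping time is at most $1$. Optional stopping gives $\overline V_T\ge(1-\kappa)\sqrt{s_*}/2-1$. With \eqref{eq:sstar}, this completes the proof. \qed

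\section{Auxiliary Lemmas}\label{app:aux}

We use the following standard facts. See \citet{ledoux} for the concentration and Poincar\'e inequalities.
\begin{enumerate}
\item[(F1)] Let $X$ be the supremum of a bounded separable GP whose variances are at most $\varsigma^2$. Then $\EE e^{\alpha(X-\EE X)}\le e^{\alpha^2\varsigma^2/2}$ for all real $\alpha$. Each tail at distance $h$ from the mean thus has probability at most $e^{-h^2/(2\varsigma^2)}$.
\item[(F2)] If two centered GPs have covariances $k_1\preceq k_2$, the first has the smaller expected supremum. This follows by adding an independent GP with covariance $k_2-k_1$ and applying Jensen's inequality.
\item[(F3)] Let $u$ be uniform on the unit sphere of $\RR^m$, and let $e$ be a unit vector. Then $\EE\ip ue^{2j}\le(2j-1)!!/m^j$ and $\EE e^{\alpha\ip ue}\le e^{\alpha^2/(2m)}$. For Lipschitz $h$, we have $\Var h(u)\le\EE|\nabla h(u)|^2/(m-1)$. The points at distance at least $\eta$ from a set of measure at least $1/2$ have measure at most $2e^{-cm\eta^2}$.
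\item[(F4)] A continuous GP on a compact metric space, whose increments between distinct points are nondegenerate, has an almost surely unique maximizer \citep[Lemma~2.6]{kim}. By rotation invariance, $x^*$ is therefore uniform on $\cX$ under the prior.
\end{enumerate}

The last lemma uses the dyadic decomposition from the Rademacher--Menshov inequality.

\begin{lemma}\label{lem:mart}
Let $Z_1,\dots,Z_n$ be standard normal innovations. Let $m_t$ be predictable vectors in a Hilbert space with $\|m_t\|^2\le L$, and put $X_t=\sum_{i\le t}Z_im_i$.
\begin{enumerate}
\item[(i)] If $\sum_tm_tm_t^*\preceq\Lambda I$ almost surely, then
\[
\EE\max_t\Bigl(\|X_t\|^2-\sum_{i\le t}\|m_i\|^2\Bigr)^2\le CnL\Lambda\log^2(2n).
\]
\item[(ii)] Suppose that $m_t=\alpha_t\beta_t^*$ are rank-one operators, with the Hilbert--Schmidt norm. If $\sum_t\|\beta_t\|^2\alpha_t\alpha_t^*\preceq\Lambda I$ and $\sum_t\|\alpha_t\|^2\beta_t\beta_t^*\preceq\Lambda I$ almost surely, then
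\[
\EE\max_t\|X_t\|_{\rm op}^4\le CnL\Lambda\log^2(2n).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F_t$ be any random linear maps with $\sum_tF_t^*F_t\preceq\Lambda I$. Each $X_{t-1}$ is a sum of at most $l=1+\log_2n$ blocks $X_{\mathcal I}=\sum_{i\in\mathcal I}Z_im_i$ over dyadic intervals $\mathcal I\subset[1,n]$. Each index lies in at most $l$ dyadic intervals. Hence
\begin{equation}\label{eq:RM}
\EE\sum_t\|F_tX_{t-1}\|^2\le l\,\EE\sum_{\mathcal I}\sum_t\|F_tX_{\mathcal I}\|^2\le l\Lambda\sum_{\mathcal I}\EE\|X_{\mathcal I}\|^2\le l^2\Lambda nL .
\end{equation}
In both parts, $\|m_t\|^4\le L\Lambda$.

(i) The process $\|X_t\|^2-\sum_{i\le t}\|m_i\|^2$ is a martingale. Its increments have conditional variance $4\ip{X_{t-1}}{m_t}^2+2\|m_t\|^4$. Apply \eqref{eq:RM} with $F_t=m_t^*$, and then Doob's inequality.

(ii) Expanding the square shows that the conditional mean increment of $\tr((X_tX_t^*)^2)$ is at most
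\[
2\|\beta_t\|^2\|X_{t-1}^*\alpha_t\|^2+4\|\alpha_t\|^2\|X_{t-1}\beta_t\|^2+3\|m_t\|^4 .
\]
Apply \eqref{eq:RM} with $F_tX=\|\beta_t\|X^*\alpha_t$ and with $F_tX=\|\alpha_t\|X\beta_t$. This bounds $\EE\|X_n\|_{\rm op}^4\le\EE\tr((X_nX_n^*)^2)$. Doob's inequality for the submartingale $\|X_t\|_{\rm op}$ finishes the proof.
\end{proof}

\end{document}
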